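\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,indentfirst}

\def\T{\mathrm{T}}
\def\R{{\mathbb R}}
\newcommand{\fl}[1]{\widehat{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title{Limits of Warm Starting in Explicit External Deflation\\
for the Symmetric Eigenvalue Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lower bound on the cost of computing many eigenpairs by explicit external
deflation is proved. The eigensolver is a restarted Krylov method with a fixed
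starting block, charged $p$ matrix-vector products per block step. It passes
$m$ vectors from one call to the next and deflates only near the bottom of the
current spectrum. Its products carry worst-case errors of relative size $u$.
For a symmetric matrix with $n$ equally spaced eigenvalues and a tolerance
$\eps\le 1/(8n^2)$ above the level of these errors, the lowest $k$ eigenpairs
require $\Omega(k\sqrt{n/R})$ products, where $R\asymp m+p\log(n/u)$ and
$256R\le k\le n/2$. This holds for all positive shifts and all restarting
rules. When $p\ge2$, $k\le n/4$ and $u$ is below a fixed power of $\eps$, the
bound is attained within a factor $O(\log^{3/2}(1/\eps))$ by a solver that
uses spectral information to choose its coefficients. The obstruction is due
to rounding: in exact arithmetic, such a solver needs only two retained vectors
and $O(\sqrt{kn}\log(1/\eps))$ products.
\end{abstract}

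\section{Introduction}

Let $A\in\R^{n\times n}$ be symmetric, with eigenvalues
$\lam_1\le\cdots\le\lam_n$ and orthonormal eigenvectors $v_1,\ldots,v_n$.
We study the number of matrix-vector products needed to compute the lowest $k$
eigenpairs when $k$ is much larger than the number of vectors that the
eigensolver retains.

Hotelling's deflation \cite{Hotelling}, or explicit external deflation (EED),
is designed for this situation. Whenever the eigensolver returns a pair
$(\fl\lam_j,\fl v_j)$, the term $\sigma_j\fl v_j\fl v_j^\T$ is added to the
matrix, and the solver is called again. The new call can be \emph{warm started}
with unconverged vectors from the previous one. The combination of EED with
thick-restart Lanczos (TRLan) \cite{WuSimon} is studied in \cite{BDLY,LLB}.

Lin, Lu and Bai \cite{LLB} proved that EED is backward stable for suitable
shifts and a small enough tolerance. In their experiments, with up to $372$
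eigenpairs, EED with at most $75$ warm-start vectors was also slightly faster
than TRLan with a basis holding all the wanted vectors. They left the
acceleration due to warm starting as a question for further study. If that
performance persisted for large $k$, a small solver with EED could replace a
large Krylov subspace at no cost.

Much is known about the two ends of this comparison. Kuijlaars
\cite{Kuijlaars} described which eigenvalues the unrestarted Lanczos method
finds. For equally spaced eigenvalues, his asymptotic results correspond to
about $\sqrt{kn}$ steps for the lowest $k$. Casulli, Kressner and Shao
\cite{CKS} nearly preserve unrestarted convergence by compressing the basis,
to a dimension that still exceeds $k$. Beattie, Embree and Sorensen \cite{BES}
gave convergence bounds for polynomial restarting, and Stathopoulos and McCombs
\cite{SM} developed methods whose search space does not grow with $k$.
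Lower bounds such as those of Simchowitz, El Alaoui and Recht \cite{SER} hold
for unlimited storage, so they do not separate small solvers from large ones.
We know of no earlier lower bound for warm-started deflation.

In this paper we prove such a bound. We consider Krylov solvers of block size
$p$ that have a fixed starting block, pass $m$ vectors between calls, and
deflate near the bottom of the current spectrum. Their products have worst-case
relative error $u$, and their coefficients may be chosen with full knowledge of
$A$. Suppose that the eigenvalues are equally spaced and that the tolerance
$\eps\le1/(8n^2)$ is above the level of the errors. Then the number $N$ of block
steps satisfies
\begin{equation}\label{eq:law}
 pN=\Omega\left(k\sqrt{\frac{n}{R}}\right),
 \qquad R\asymp m+p\log(n/u),\qquad 256R\le k\le n/2 .
\end{equation}
No choice of positive shifts or of restarting rule avoids \eqref{eq:law}.
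Up to logarithmic factors, a warm start therefore saves at most a factor
$\sqrt R$ on the cost $k\sqrt n$ of $k$ cold starts, and EED remains a factor
$\sqrt{k/R}$ above the unrestarted cost. The theorem behind \eqref{eq:law}
assumes only an upper bound on the distance between consecutive eigenvalues.

We also show that \eqref{eq:law} is sharp in this model, jointly in $m$, $p$ and
$u$, within a factor $O(\log^{3/2}(1/\eps))$. For this we assume that $p\ge2$,
$k\le n/4$, and $u$ is below a fixed power of $\eps$. The construction stores
many eigenvectors in the successive digits of one vector and releases one of
them at each call. In exact arithmetic, two retained vectors then suffice to
match the unrestarted cost up to a logarithmic factor.

Section~\ref{sec:model} defines the model, and Section~\ref{sec:lower} proves
the lower bound. Section~\ref{sec:upper} gives the matching construction.
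Examples follow in Section~\ref{sec:examples}, and Section~\ref{sec:end}
discusses what is not covered.

We write $\|\cdot\|$ for the $2$-norm and
$\mc K_d(B,\mc X)=\mc X+B\mc X+\cdots+B^{d-1}\mc X$ for a block Krylov subspace.
Eigenvalues are counted with multiplicity, and $T_d$ is the Chebyshev polynomial
of degree $d$. The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\asymp$ are
absolute.

\section{Warm-started EED with inexact products}\label{sec:model}

We normalize $A$ and assume that
\begin{equation}\label{eq:spec}
 \lam_1=0,\qquad \lam_n=1,\qquad \lam_{i+1}-\lam_i\le g\quad(1\le i<n).
\end{equation}
The wanted interval is $\mc I=[0,\ell]$, where $\ell=(k-\frac12)g\le\frac12$ and
$k$ is a positive integer. It contains at least $k$ eigenvalues. In the
\emph{equally spaced} case, $g=1/(n-1)$, it contains exactly $k$.

The deflated matrices are
\[
 \fl A_0=A,\qquad \fl A_j=\fl A_{j-1}+\sigma_j\fl v_j\fl v_j^\T,
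 \qquad \sigma_j>0,\quad\|\fl v_j\|=1 .
\]
Both $\lam_{\min}(\fl A_j)$ and $\|\fl A_j\|$ are nondecreasing in $j$.
A \emph{run} is a sequence of calls to the eigensolver that accepts at most $n$
pairs in total. It is \emph{complete}, and stops, when a call leaves a matrix
with no eigenvalue in $\mc I$.

Let $1\le p\le m$. A solver of \emph{type $(m,p)$} has a starting subspace
$\mc Z$ of dimension at most $p$, which is fixed for the run and always
available. Its state is a block Krylov decomposition \cite{Stewart}, written
without a basis. This consists of subspaces $\mc U\subseteq\mc W$ with
$\dim\mc W\le\dim\mc U+p$, and a linear map $H:\mc U\to\mc W$ that records the
products already computed. Initially $\mc U=\mc W=\{0\}$. During a call with the
matrix $\fl A$, the solver performs the following operations in any order.
\begin{itemize}
\item \emph{Step.} For an orthonormal basis $\{x_i\}$ of the orthogonal
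complement of $\mc U$ in $\mc W$, it receives
\begin{equation}\label{eq:error}
 y_i=\fl Ax_i+f_i,\qquad \|f_i\|\le u\|\fl A\| .
\end{equation}
It sets $Hx_i=y_i$ and replaces $(\mc U,\mc W)$ by
$(\mc W,\ \mc W+\spn\{y_i\})$.
\item \emph{Restart.} It restricts the state to any pair $(\mc U',\mc W')$ with
\[
 \mc U'\subseteq\mc U,\qquad
 \mc U'+H\mc U'\subseteq\mc W'\subseteq\mc W+\mc Z,\qquad
 \dim\mc W'\le\dim\mc U'+p .
\]
\end{itemize}
The call ends by accepting one or more pairs with $\fl v_j\in\mc W$ and
\begin{equation}\label{eq:accept}
 \|\fl A_{j-1}\fl v_j-\fl\lam_j\fl v_j\|\le\eps,\qquad
 \fl\lam_j\le\lam_{\min}(\fl A)+mg .
\end{equation}
The terms $\sigma_j\fl v_j\fl v_j^\T$ are added to the matrix and to $H$.
A final restart to $\dim\mc W\le m$ gives the warm start for the next call.
The cost of the run is its total number $N$ of steps, each of which involves at
most $p$ products. Throughout we assume that
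\begin{equation}\label{eq:tol}
 u\|\fl A_j\|\le\eps\le\frac{g}{8n}\qquad\text{for all }j .
\end{equation}

The second condition in \eqref{eq:accept} holds when each call returns the
lowest eigenpair, as in \cite[Algorithm~1]{LLB}. It also permits a batch of the
lowest $m$. Since the deflation is external, an accepted vector affects later
calls only through the matrix, unless it is kept in $\mc W$.

Thick restarting \cite{WuSimon} and implicit restarting \cite{Sorensen} are
restarts with $p=1$, and their block versions have $p>1$. For $p=m$ one may take
$\mc U'=\{0\}$, so the warm start can be any $m$ computed vectors. We do not
limit the storage inside a call, and all operations other than \eqref{eq:error}
are exact. All the choices of the solver, including $\mc Z$ and the shifts, may
depend on $A$ and on the past in any way. These allowances strengthen the lower
bound.

\section{Lower bound on the cost of EED}\label{sec:lower}

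We first show that deflation leaves the rest of the spectrum densely populated.
We then find a long Krylov subspace that is almost orthogonal to the warm start
and contains a vector with a small Rayleigh quotient. An error of the size
allowed by \eqref{eq:error} makes the orthogonality exact. The lowest eigenvalue
cannot rise much until the solver has worked its way through this subspace.

In this section $u>0$, and we set
\begin{equation}\label{eq:R}
 s=\left\lceil \frac mp+40\log_2\frac nu\right\rceil,\qquad R=ps,
\end{equation}
\[
 h=16Rg,\qquad L=\left\lceil\frac1{4h}\right\rceil,\qquad
 t=\left\lfloor\frac{s\sqrt L}{36}\right\rfloor,\qquad \nu=2^{-s}\sqrt n .
\]
We assume that $k\ge256R$. Then $\ell\ge kg/2\ge8h$, so $h\le1/16$, $L\ge4$ and
$n>256$. By \eqref{eq:tol}, $u\le1/(8n)$, and hence $s\ge360$. It follows that
\begin{equation}\label{eq:t}
 t\ge\frac{s\sqrt L}{40}\ge\frac{s}{80\sqrt h}
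 \qquad\text{and}\qquad 8n\nu\le u .
\end{equation}

\subsection{Spectrum of the deflated matrix}

\begin{lemma}\label{lem:density}
Let $\theta$ be the lowest eigenvalue of the matrix at the start of a call, and
let $\fl A_j$ be the matrix at its start or at its end. If $\Delta$ is symmetric
and $\|\Delta\|\le\eps$, then for every integer $d\ge1$, each open interval
$J\subseteq(\theta+mg,1)$ of length $dg$ contains at least $d-1$ eigenvalues of
$\fl A_j+\Delta$.
\end{lemma}

\begin{proof}
For $i\le j$ there is a symmetric $D_i$ with $\|D_i\|\le\eps$ and
$(\fl A_{i-1}-D_i)\fl v_i=\fl\lam_i\fl v_i$. Indeed, a multiple of a Householder
reflector or of the identity maps $\fl v_i$ to its residual. The spectrum of
$\fl A_i-D_i$ is that of $\fl A_{i-1}-D_i$, with one copy of $\fl\lam_i$ replaced
by $\fl\lam_i+\sigma_i$. By \eqref{eq:accept} and the monotonicity of the lowest
eigenvalue, $\fl\lam_i\le\theta+mg$. The replacement therefore removes nothing
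from $J$.

Now apply Weyl's inequality twice for each $i$ and once for $\Delta$. The matrix
$\fl A_j+\Delta$ has at least as many eigenvalues in $J$ as $A$ has in the
interval obtained by trimming $(2j+1)\eps\le3g/8$ from both ends of $J$. That
interval contains $d-1$ disjoint half-open intervals of length $g$. Each of
them contains an eigenvalue of $A$ by \eqref{eq:spec}.
\end{proof}

\subsection{A Krylov subspace hidden from the solver}

We use V.~A.~Markov's inequality \cite{Rivlin} in the following form. If a
polynomial $q$ of degree at most $d$ satisfies $|q|\le1$ on an interval of
length $l$, then on that interval
\begin{equation}\label{eq:markov}
 |q^{(s)}|\le\left(\frac2l\right)^{s}\frac{d^{2s}}{(2s-1)!!} .
\end{equation}

\begin{lemma}\label{lem:hidden}
Let $B\in\R^{n\times n}$ be symmetric. Suppose that every open subinterval of
$[a,a+Lh]$ of length $4pg$ contains at least $3p$ eigenvalues of $B$. Let $\mc X$
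be a subspace with $\dim\mc K_s(B,\mc X)\le3ps$, and let $\Pi$ be the orthogonal
projector onto $\mc X$. Then there is a vector $y$ such that
\begin{enumerate}[(i)]
\item $\|\Pi x\|\le\nu\|x\|$ for all $x\in\mc K_{2t+1}(B,y)$;
\item $\mc K_{t+1}(B,y)$ contains a unit vector $w$ with $w^\T Bw\le a+3h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Divide $[a,a+Lh]$ into $L$ cells of length $h$, and each cell into $4s$ open
pieces of length $h/(4s)=4pg$. Fix an orthonormal eigenbasis of $B$. In a cell
$C$, take every second piece, and for each of these choose $3p$ eigenvectors
with eigenvalues in that piece. This gives vectors $b_1,\ldots,b_{6ps}$.
Consider the nonempty polytope
\[
 \Big\{c\in[-1,1]^{6ps}:\ \sum_ic_ib_i\perp\mc K_s(B,\mc X)\Big\}.
\]
It is cut from the cube by at most $3ps$ equations. A vertex $c$ therefore has
at least $3ps$ coordinates equal to $\pm1$. Put $y_C=\sum_ic_ib_i$ and
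$y=\sum_Cy_C$, so that $\|y\|^2\le n$.

The coordinates equal to $\pm1$ belong to at least $s$ different pieces. Hence
each cell contains eigenvalues $\zeta_1<\cdots<\zeta_s$, which we call its
nodes, at which $y$ has an eigenvector component $\pm1$ and which satisfy
\begin{equation}\label{eq:nodes}
 |\zeta_i-\zeta_{i'}|\ge|i-i'|\,\frac h{4s}.
\end{equation}

(i) Let $\deg q\le2t$, and scale $q$ so that the maximum of $|q|$ on $[a,a+Lh]$
is one. Let $q_C$ be the polynomial of degree less than $s$ that interpolates
$q$ at the nodes of $C$. By the interpolation remainder formula and
\eqref{eq:markov}, on $C$ we have
\[
 |q-q_C|\le\frac{h^s}{s!}\left(\frac2{Lh}\right)^{s}\frac{(2t)^{2s}}{(2s-1)!!}
 =\frac{(16t^2/L)^s}{(2s)!}
 \le\left(\frac{4e^2t^2}{Ls^2}\right)^{s}
 \le\left(\frac{e^2}{324}\right)^{s}\le(16e)^{-s}.
\]
Since $y_C\perp\mc K_s(B,\mc X)$, we have $\Pi q_C(B)y_C=0$. Consequently,
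\begin{equation}\label{eq:small}
 \|\Pi q(B)y\|\le\Big\|\sum_C(q-q_C)(B)y_C\Big\|\le(16e)^{-s}\sqrt n .
\end{equation}
By \eqref{eq:nodes}, the Lebesgue constant of the nodes in any cell is at most
\[
 \sum_{i=1}^s\frac{(4s)^{s-1}}{(i-1)!\,(s-i)!}
 =\frac{(8s)^{s-1}}{(s-1)!}\le\frac{(8e)^s}{8}.
\]
In a cell where $|q|$ attains the value one, $|q_C|$ attains at least $1/2$.
Thus $|q(\zeta_i)|\ge(8e)^{-s}$ at some node, and $\|q(B)y\|\ge(8e)^{-s}$.
Together with \eqref{eq:small}, this proves (i).

(ii) Let $q$ be $T_t$ transplanted to the interval $[a+2h,a+Lh]$. On the first
cell, \eqref{eq:t} and \eqref{eq:R} give
\[
 |q|\ge T_t\Big(1+\frac2L\Big)\ge\frac12\Big(1+\frac2{\sqrt L}\Big)^{t}
 \ge\frac12\,2^{t/\sqrt L}\ge\frac12\,2^{s/40}\ge n .
\]
Hence $\|q(B)y\|^2\ge n^2$, while the part of $q(B)y$ belonging to eigenvalues
above $a+2h$ has squared norm at most $n$. The Rayleigh quotient of $q(B)y$ is
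therefore at most $a+2h+Lh/n$. Finally, $L\le n$ because each cell contains an
eigenvalue in its interior.
\end{proof}

The next lemma makes the orthogonality exact without changing the products
that the solver has recorded. The idea of adjusting the matrix on the part that
an algorithm has not seen goes back to Nemirovsky and Yudin \cite{NY}. Here the
adjustment must also be as small as a rounding error.

\begin{lemma}\label{lem:rotate}
In the setting of Lemma~\ref{lem:hidden}, let $\mc U$ be a subspace with
$\mc U+B\mc U\subseteq\mc X$. Then there are a symmetric matrix $B'$ and a unit
vector $w'$ such that $B'=B$ on $\mc U$ and
\[
 \|B'-B\|\le4\nu\|B\|,\qquad w'\perp\mc K_{t+1}(B',\mc X),\qquad
 w'^\T B'w'\le a+3h .
\]
\end{lemma}

\begin{proof}
Let $\mc Y=\mc K_{2t+1}(B,y)$. By Lemma~\ref{lem:hidden}(i), the subspaces $\mc Y$
and $(I-\Pi)\mc Y$ have the same dimension, and the sines of their principal
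angles are at most $\nu$. Rotating each principal vector onto its partner gives
an orthogonal matrix $G$ with $G\mc Y\perp\mc X$ and $\|G-I\|\le2\nu$. Let $P$ be
the orthogonal projector onto $\mc U^\perp$, and define
\[
 B'=B+P(GBG^\T-B)P,\qquad w'=Gw .
\]
Then $B'=B$ on $\mc U$ and $\|B'-B\|\le4\nu\|B\|$.

Let $x\in\mc K_{2t}(B,y)$. The vectors $Gx$ and $GBx$ lie in $G\mc Y$, so they are
orthogonal to $\mc U$. The vector $BGx$ is also orthogonal to $\mc U$, because
$B\mc U\subseteq\mc X$. Thus $P$ fixes all three vectors, and $B'Gx=GBx$. Since
$w\in\mc K_{t+1}(B,y)$, it follows that
\[
 (B')^dw'=GB^dw\in G\mc Y\subseteq\mc X^\perp\qquad(0\le d\le t).
\]
By the symmetry of $B'$, this says that $w'\perp\mc K_{t+1}(B',\mc X)$. The case
$d=1$ also gives $w'^\T B'w'=w^\T Bw$.
\end{proof}

\subsection{Number of steps}

We now cut the run into phases and bound the progress in each, as is usual in
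time-space lower bounds \cite{BC}.

\begin{theorem}\label{thm:lower}
Let $A$ satisfy \eqref{eq:spec}, let $u>0$, and let $R$ be given by
\eqref{eq:R}. Assume \eqref{eq:tol}, $k\ge256R$ and $(k-\frac12)g\le\frac12$.
For every solver of type $(m,p)$, with any starting subspace and any positive
shifts, the errors in \eqref{eq:error} can be chosen so that a complete run has
\begin{equation}\label{eq:lower}
 pN\ \ge\ 2^{-17}\,\frac{k}{\sqrt{Rg}} .
\end{equation}
\end{theorem}

\begin{proof}
We return each product as $(\fl A+\Delta)x$, where $\Delta$ is symmetric and
initially zero. We maintain the properties
\begin{equation}\label{eq:inv}
 H=\fl A+\Delta\ \text{ on }\mc U,\qquad \|\Delta\|\le u\|\fl A\| .
\end{equation}
For fixed $\Delta$, they are preserved by steps, restarts and deflations.
Group the calls into phases. A phase ends with the first call after which
either the run is complete or more than $t$ steps have been taken in the phase.
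We change $\Delta$ only at the start of a phase.

Suppose that a phase starts with the matrix $\fl A_j$. Put
\[
 \theta=\lam_{\min}(\fl A_j)\le\ell,\qquad a=\theta+mg,\qquad
 B=\fl A_j+\Delta,\qquad \mc X=\mc W+\mc Z .
\]
We have $a+Lh\le\frac12+h+(\frac14+h)<1$. By Lemma~\ref{lem:density}, every open
subinterval of $[a,a+Lh]$ of length $4pg$ contains at least $4p-1\ge3p$
eigenvalues of $B$. Write $\mc W=\mc U\oplus\mc N$, where $\dim\mc N\le p$. Since
$B\mc U=H\mc U\subseteq\mc W$,
\[
 \mc K_s(B,\mc W)=\mc W+B\mc N+\cdots+B^{s-1}\mc N .
\]
Hence $\dim\mc K_s(B,\mc X)\le m+2ps\le3ps$. Lemma~\ref{lem:rotate} now provides
$B'$ and $w'$, and we replace $\Delta$ by $B'-\fl A_j$. This preserves the first
property in \eqref{eq:inv}, and it increases $\|\Delta\|$ by at most
$8\nu\|\fl A_j\|$. There are at most $n$ phases, so the second property follows
from \eqref{eq:t} and the monotonicity of $\|\fl A_j\|$.

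During the phase, each product equals $B'x$ plus a combination of vectors
accepted in this phase. By induction, after $d$ steps of the phase, both $\mc W$
and these accepted vectors lie in $\mc K_{d+1}(B',\mc X)$. At the start of the
last call of the phase we have $d\le t$, so $w'$ is orthogonal to all the vectors
accepted earlier in the phase. The lowest eigenvalue $\theta'$ of the matrix at
that moment therefore satisfies
\[
 \theta'\le w'^\T B'w'+\|\Delta\|\le\theta+mg+3h+\eps .
\]
Also $\theta'\le\ell$, since the run is not yet complete. By
Lemma~\ref{lem:density}, the matrix at the end of this call has an eigenvalue in
$(\theta'+mg,\theta'+(m+2)g)$. The whole phase thus raises the lowest eigenvalue
by at most $3h+(2m+3)g\le4h$.

A complete run consequently has at least $\ell/(4h)\ge2$ phases. All but the
last contain more than $t$ steps, so $N\ge\ell t/(8h)$. By \eqref{eq:t},
\[
 pN\ge\frac{kg/2}{128Rg}\cdot\frac{R}{320\sqrt{Rg}}
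 =\frac{k}{81920\sqrt{Rg}},
\]
which implies \eqref{eq:lower}.
\end{proof}

\begin{remark}
Within each call, the solver behaves exactly as it would on a symmetric matrix
near $\fl A$. The delay is therefore not caused by loss of orthogonality, and
reorthogonalizing the Krylov basis does not remove it. The errors depend only
on $\mc Z$ and on the past of the run, so the theorem also covers a random
starting block and randomized restarting rules.
\end{remark}

\begin{remark}\label{rmk:general}
The proof with $p=m$ and $\mc U=\{0\}$ needs no Krylov structure. It applies to
every method that obeys \eqref{eq:accept}, passes $m$ vectors between calls, has
at most $m$ fixed starting vectors, and forms new vectors by linear combinations
and products with the current matrix. Unpreconditioned Davidson methods are an
example. For $k\ge256R$, such a method needs
$\Omega\big(k/\sqrt{m^3g\log(n/u)}\big)$ sequential rounds of products, however
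many products it performs in each round.
\end{remark}

\section{Attaining the lower bound}\label{sec:upper}

In this section the eigenvalues are equally spaced, $p\le m\le k\le n/4$, and $n$
exceeds an absolute constant. We allow $u=0$. The shifts are those recommended
in \cite{LLB},
\begin{equation}\label{eq:shift}
 \sigma_j=\mu-\fl\lam_j,\qquad \mu=\fl\lam_1+1 .
\end{equation}
We call $\mc Z$ \emph{generic} if it is the range of a matrix
$Z\in\R^{n\times p}$ with $\|Z\|\le1$ such that any $p$ consecutive rows of
$[v_1,\ldots,v_n]^\T Z$ form a matrix with smallest singular value at least
$n^{-5}$.

The range of a standard Gaussian matrix is generic with probability $1-O(1/n)$.
Indeed, with that probability its norm is at most $n$, and each row of each
$p\times p$ block in question is at distance at least $n^{-3}$ from the span of
the other rows. The blocks then have smallest singular value at least
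$n^{-3}/\sqrt p$, and we divide the matrix by $n$.

\subsection{Approximating a batch of eigenvectors}

Put $\kappa=\eps^5\le n^{-10}$. Every pair that we accept will satisfy
\begin{equation}\label{eq:good}
 \|\fl A_{i-1}\fl v_i-\fl\lam_i\fl v_i\|\le2\kappa,\qquad
 |\fl\lam_i-\lam_i|\le g/4 .
\end{equation}

We need the following stability result \cite[Lemma~3.3]{LLB}. Let $\|A\|=1$, and
let $j\ge2$ pairs $(\fl\Lambda,\fl V)$ be computed by EED with residual norms at
most $\eta$. Suppose that $|\fl\lam_i+\sigma_i-\fl\lam_l|\ge\gamma$ and
$|\sigma_i|\le\tau\gamma$ for all $i,l\le j$, and that
$40\sqrt j\,\tau\eta<\gamma$. Then the orthonormal polar factor $Q$ of $\fl V$
satisfies
\begin{equation}\label{eq:LLB}
 \|\fl V^\T\fl V-I\|_{\rm F}\le5\sqrt j\,\eta/\gamma,\qquad
 \|AQ-Q\fl\Lambda\|_{\rm F}\le5\sqrt j\,\tau\eta .
\end{equation}

\begin{lemma}\label{lem:close}
Suppose that \eqref{eq:good} holds for $i\le j$, where $j\le k$. Then
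$B=\fl A_j$ has eigenvalues $0\le\beta_1\le\cdots\le\beta_n\le2$ and orthonormal
eigenvectors $b_i$ with
\[
 |\beta_i-\lam_{j+i}|\le n^{-7},\qquad \|b_i-v_{j+i}\|\le n^{-6}
 \qquad(j+i<n).
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:LLB} with $\eta=2\kappa$, $\gamma=1/2$ and $\tau=4$. Since
$\|\fl V-Q\|\le\|\fl V^\T\fl V-I\|$, we obtain
$\|A\fl v_i-\fl\lam_i\fl v_i\|=O(\sqrt n\,\kappa)$ for $i\le j$. For $j\le1$ this
is immediate. Every eigenvalue of $A$ other than $\lam_i$ is at distance at least
$3g/4$ from $\fl\lam_i$. Hence $|\fl\lam_i-\lam_i|=O(\sqrt n\,\kappa)$ and
$\sin\angle(\fl v_i,v_i)=O(n^{3/2}\kappa)$. Summing over $i$ shows that $B$ is
within $O(n^{5/2}\kappa)=O(n^{-15/2})$ of $A+\sum_{i\le j}(1-\lam_i)v_iv_i^\T$.
The latter matrix has the simple eigenvalues $\lam_{j+1},\ldots,\lam_{n-1}$,
each at distance at least $g$ from the rest of its spectrum, and its other
eigenvalues equal one. Weyl's inequality and the $\sin\theta$ theorem finish the
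proof.
\end{proof}

The next lemma combines interpolation with a Chebyshev filter, in the manner of
the convergence bounds in \cite{Saad,MMM}. What matters here is that the
accuracy $\xi$ enters only the second term of \eqref{eq:D}.

\begin{lemma}\label{lem:batch}
There is an absolute constant $C_1\ge1$ with the following property. Let $B$ be
as in Lemma~\ref{lem:close}, with $j<k$, and let $\mc Z$ be generic. Let
$p\le r\le k$, $0<\xi\le\eps$ and $u\le\xi^{C_1}$. After a restart to
$(\{0\},\mc Z)$ and
\begin{equation}\label{eq:D}
 D=O\left(\frac{\sqrt{rn}}p\log n+\sqrt{\frac nr}\,\log\frac1\xi\right)
\end{equation}
steps with $B$, every unit vector in $\spn\{b_1,\ldots,b_r\}$ is within distance
$\xi$ of $\mc W$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:close} applies to all the indices $i\le2r+1$. For $i\le2r$, choose
a set $J_i\subseteq\{1,\ldots,2r\}$ of $p$ consecutive indices that contains every
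$l\le2r$ with $|l-i|<p/2$. By genericity and Lemma~\ref{lem:close}, there is a
vector $z_i\in\mc Z$ with
\[
 b_l^\T z_i=\delta_{li}\quad(l\in J_i),\qquad \|z_i\|\le2n^5 .
\]
Put $\rho_i=\sqrt{(\beta_i-\beta_1)/2}\le\sqrt{rg}$. If $l\le2r$ and
$l\notin J_i$, then $|\beta_l-\beta_i|\ge pg/4$, and so
$|\rho_l-\rho_i|\ge\vartheta:=p/(16\sqrt{rn})$.

Take a Chebyshev polynomial for $[\vartheta^2,4]$, evaluate it at $\rho^2$,
normalize it at $\rho=0$, and square it. With degree $O(\vartheta^{-1}\log n)$,
this gives an even polynomial $\phi$ such that $\phi(0)=1$, $0\le\phi\le1$ on
$[-2,2]$, and $\phi(\rho)\le n^{-7}$ for $\vartheta\le|\rho|\le2$. The identity
\[
 q_i(\beta_1+2\rho^2)=\phi(\rho-\rho_i)+\phi(\rho+\rho_i)
\]
defines a polynomial $q_i$, since the right side is even in $\rho$. We have
$0\le q_i\le2$ on the interval $\mc J=[\beta_1,\beta_1+2]$, which contains the
spectrum of $B$. The $2r\times2r$ matrix with entries $M_{li}=b_l^\T q_i(B)z_i$
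has diagonal entries at least one and other entries of modulus at most
$4n^{-2}$. Hence $\|M^{-1}\|\le2$.

Next, $\beta_{2r+1}-\beta_r\ge rg$ and $\beta_{2r+1}-\beta_1\le3rg$. There is
therefore a Chebyshev polynomial $\chi$ for $[\beta_{2r+1},\beta_1+2]$, bounded by
one there and of degree $O(\sqrt{n/r}\log(1/\xi))$, such that
\[
 |\chi(\beta_l)|\ge\xi^{-6}\quad(l\le r),\qquad
 \max_{\mc J}|\chi|\le\xi^{-O(1)} .
\]
Given a unit vector $x\in\spn\{b_1,\ldots,b_r\}$, choose $c$ so that
$(Mc)_l=b_l^\T x/\chi(\beta_l)$ for $l\le r$ and $(Mc)_l=0$ for $r<l\le2r$. Then
$\|c\|\le2\xi^6$. The vector
\begin{equation}\label{eq:xstar}
 x_*=\sum_{i=1}^{2r}c_i\,(\chi q_i)(B)\,z_i
\end{equation}
has the same components as $x$ along $b_1,\ldots,b_{2r}$. Its remaining part has
norm at most $8n^6\xi^6\le\xi/2$, because $\xi\le n^{-2}$. Let $D$ be the largest
degree of the polynomials $\chi q_i$. It satisfies \eqref{eq:D}.

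It remains to account for the errors. The vectors multiplied during the $D$
steps are orthonormal. Hence $\mc W=\mc K_{D+1}(B+F,\mc Z)$ for a matrix $F$, not
necessarily symmetric, with $\|F\|\le2\sqrt n\,u$. The Bernstein ellipse of
$\mc J$ with parameter $1+1/D$ is at distance $\Omega(D^{-2})$ from $\mc J$. On
it, a polynomial $q$ of degree at most $D$ is bounded by $e\max_{\mc J}|q|$.
When $D^2\|F\|$ is below a small constant, Cauchy's formula thus gives
\[
 \|q(B+F)-q(B)\|=O\big(D^4\|F\|\max_{\mc J}|q|\big).
\]
Replacing $B$ by $B+F$ in \eqref{eq:xstar} produces a vector of $\mc W$ within
$\xi^{-O(1)}u$ of $x_*$, since $n$ and $D$ are at most $\xi^{-O(1)}$. This
distance is at most $\xi/2$ if $C_1$ is large enough.
\end{proof}

\subsection{Choice of the warm start}

To pass more than $m$ eigenvectors to later calls, we use a basis of approximate
eigenvectors whose residuals encode the next members of the basis. Its existence
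is an additive inverse eigenvalue problem, which we solve by a classical fixed
point argument; see \cite{Hadeler}.

\begin{lemma}\label{lem:chain}
Let $B$ be as in Lemma~\ref{lem:close}, and let $1\le p_0\le r\le k$. There are an
orthonormal basis $x_1,\ldots,x_r$ of $\spn\{b_1,\ldots,b_r\}$ and numbers
$\alpha_i$ with $|\alpha_i-\beta_i|\le2\kappa$ such that
\begin{equation}\label{eq:chain}
 Bx_i=\kappa x_{i-p_0}+\alpha_ix_i+\kappa x_{i+p_0}\qquad(1\le i\le r).
\end{equation}
Here vectors with an index outside $\{1,\ldots,r\}$ are zero.
\end{lemma}

\begin{proof}
Let $S\in\R^{r\times r}$ have $S_{il}=1$ for $|i-l|=p_0$ and zeros elsewhere, so
that $\|S\|\le2$. On the box $|\alpha_i-\beta_i|\le2\kappa$, the $\alpha_i$ are
increasing. Let $\omega_i(\alpha)$ be the $i$-th lowest eigenvalue of
$\diag(\alpha)+\kappa S$. By Weyl's inequality, the continuous map
$\alpha\mapsto\beta+\alpha-\omega(\alpha)$ takes the box into itself. Brouwer's
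theorem gives a fixed point. There $\diag(\alpha)+\kappa S$ has the eigenvalues
$\beta_1,\ldots,\beta_r$, so it represents the restriction of $B$ in some
orthonormal basis.
\end{proof}

\begin{theorem}\label{thm:upper}
There are absolute constants $C_0$ and $n_0$ such that the following holds.
Let $A$ have the equally spaced eigenvalues $\lam_i=(i-1)/(n-1)$, where
$n\ge n_0$. Assume that $p\le m\le k\le n/4$, $0<\eps\le g/(8n)$ and
$0\le u\le\eps^{C_0d}$ for an integer $d\ge1$. Put
\[
 r=\min\big\{k,\ \max\{m,\ \lfloor p/2\rfloor d\}\big\}.
\]
For every generic $\mc Z$, there is a solver of type $(m,p)$ with the shifts
\eqref{eq:shift} that, for all errors allowed by \eqref{eq:error}, completes the
run with
\begin{equation}\label{eq:upper}
 pN=O\left(k\sqrt{\frac nr}\,\log\frac1\eps\right).
\end{equation}
\end{theorem}

\begin{proof}
Take $C_0=20C_1$. We accept the pairs in batches of $r$, maintaining
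\eqref{eq:good}, and stop after $k$ pairs. The run is then complete by
Lemma~\ref{lem:close}, which also gives $u\|\fl A_j\|\le\eps$. There are at most
$2k/r$ batches, so it suffices to process each in
\begin{equation}\label{eq:budget}
 O\big(p^{-1}\sqrt{rn}\,\log(1/\eps)\big)
\end{equation}
steps. Let $B$ be the matrix at the start of a batch. Note that $r\ge m\ge p$.

Suppose first that $r=m$. Apply Lemma~\ref{lem:batch} with $\xi=\kappa^2$. Its
cost is within \eqref{eq:budget}, and it gives unit vectors in $\mc W$ within
$2\xi$ of $b_1,\ldots,b_r$. Accept them in this order, with the values
$\beta_1,\ldots,\beta_r$. Their pairwise inner products are $O(\xi)$, so the
residuals in \eqref{eq:good} are $O(n\xi)\le2\kappa$. The remaining conditions in
\eqref{eq:good} and \eqref{eq:accept} follow from Lemma~\ref{lem:close}.

Now suppose that $r>m$. Then $p_0=\lfloor p/2\rfloor\ge1$, and
$d_0=\lceil r/p_0\rceil$ satisfies $d_0\le d$ and $d_0=O(r/p)$. Take the basis of
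Lemma~\ref{lem:chain}. Apply Lemma~\ref{lem:batch} with $\xi=\kappa^{2d_0+2}$,
which is allowed because $\xi^{C_1}\ge\eps^{20C_1d}\ge u$. The cost is again
within \eqref{eq:budget}. We obtain unit vectors
$\tilde x_1,\ldots,\tilde x_{p_0}\in\mc W$ within $2\xi$ of $x_1,\ldots,x_{p_0}$,
and restart to their span with $\mc U=\{0\}$.

Split the indices $1,\ldots,r$ into $d_0$ consecutive groups of size $p_0$, the
last possibly smaller. We finish the batch in $d_0$ rounds, each of which
consists of one step and ends a call. At the start of a round, $\mc U=\{0\}$ and
$\mc W$ is spanned by the vectors $\tilde x_i$ of the current and preceding
groups. After the step, for each $i$ in the current group with $i+p_0\le r$, let
$\tilde x_{i+p_0}$ be the normalization of
\begin{equation}\label{eq:rec}
 \kappa^{-1}\big(H\tilde x_i-\alpha_i\tilde x_i-\kappa\tilde x_{i-p_0}\big).
\end{equation}
Accept the pairs $(\alpha_i,\tilde x_i)$ of the current group. Then restart to
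the span of the current and next groups, with $\mc U=\{0\}$. This span has
dimension at most $2p_0\le p\le m$.

Let $\delta\ge\xi\ge u$ bound all the errors $\|\tilde x_l-x_l\|$ at the start of
a round. Until $\tilde x_i$ is accepted, the current matrix differs from $B$ by
terms $\sigma\tilde x_l\tilde x_l^\T$ with $l<i$ and $0<\sigma\le2$. Since
$|\tilde x_l^\T\tilde x_i|\le2\delta$, its product with $\tilde x_i$ is
$Bx_i+O(n\delta)$. The same holds for $H\tilde x_i$. Comparing \eqref{eq:rec} with
\eqref{eq:chain}, we see that the new errors are
$O(n\delta/\kappa)\le\delta/\kappa^2$. All the errors in the batch are therefore
at most $2\xi\kappa^{-2d_0}=2\kappa^2$. By \eqref{eq:chain}, each accepted
residual has norm at most $\sqrt2\,\kappa+O(n\kappa^2)\le2\kappa$. The remaining
conditions in \eqref{eq:good} and \eqref{eq:accept} follow from
$|\alpha_i-\beta_i|\le2\kappa$, $p_0\le m$ and Lemma~\ref{lem:close}. The $d_0$
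additional steps are within \eqref{eq:budget}.
\end{proof}

\begin{remark}\label{rmk:match}
Suppose that both theorems apply, and take the largest admissible $d$. Then
$R=O(m+pd\log(1/\eps))$. For $p\ge2$ it follows that $R=O(r\log(1/\eps))$, so
\eqref{eq:lower} and \eqref{eq:upper} differ by a factor
$O(\log^{3/2}(1/\eps))$. The same is true for $p=1$ if
$\log(1/u)=O(m\log(1/\eps))$. The solver in Theorem~\ref{thm:upper} uses
eigenpairs of the current matrix to choose its coefficients, as the model
permits. It establishes the sharpness of Theorem~\ref{thm:lower} and is not
proposed as a practical method.
\end{remark}

\section{Examples}\label{sec:examples}

\begin{example}
Let the eigenvalues be equally spaced, with $k\le n/4$ and $\eps=n^{-3}$, and let
$u=n^{-c}$ for a fixed $c\ge3C_0$. Take $p=1$ and a generic starting vector.
By Theorem~\ref{thm:upper}, one unrestarted call ($m=k$) needs
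$O(\sqrt{kn}\log n)$ products, and $k$ cold starts ($m=1$) need
$O(k\sqrt n\log n)$. Now let $m=\lceil\sqrt n\,\rceil$ and $k=\lfloor n/4\rfloor$.
For large $n$, Theorem~\ref{thm:lower} shows that every thick-restart strategy
with EED needs $\Omega(n^{5/4})$ products in the worst case, against
$O(n\log n)$ without restarts. Cold starts that return $m$ pairs per call need
only $O(n^{5/4}\log n)$. At this precision, the best warm start gains at most a
logarithmic factor over deflating in batches.
\end{example}

\begin{example}
For the same matrix and tolerance, let $m=p=2<k$ and $u=0$. We may take $d=k$ in
Theorem~\ref{thm:upper}. Each call then returns one pair and passes on two
vectors, and every call after the first takes a single step. The total cost is
$O(\sqrt{kn}\log n)$. Hence no bound of the form $\Omega(k\sqrt{n/m})$ holds for
all solvers in exact arithmetic. For $0<u\le\eps^{C_0}$ and $k\ge256R$, the
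optimal cost with $m=p=2$ is $k\sqrt{n/\log(1/u)}$, up to a factor
$O(\log^{3/2}n)$. The gain from warm starting grows like the square root of the
number of digits.
\end{example}

\begin{example}
Let $A$ be the one-dimensional Dirichlet Laplacian, shifted and scaled so that
$\lam_1=0$ and $\lam_n=1$. Then \eqref{eq:spec} holds with $g=2/n$. Take $p=1$ and
$k=\lfloor n/4\rfloor\ge256R$, and assume \eqref{eq:tol}. Computing the lower half
of the spectrum by EED requires
\[
 \Omega\left(\frac{n^{3/2}}{\sqrt{m+\log(n/u)}}\right)
\]
products in the worst case. An unrestarted Lanczos process with an orthonormal
basis never takes more than $n$ steps.
\end{example}

\section{Concluding remarks}\label{sec:end}

For equally spaced eigenvalues, in the model of Section~\ref{sec:model} and the
range of Remark~\ref{rmk:match}, the cost of warm-started EED is
$k\sqrt{n/(m+p\log(n/u))}$ up to logarithmic factors. The shifts govern the
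stability of EED, but they cannot reduce this cost. Our constants are large, and
the experiments of \cite{LLB}, where $k/m<5$, lie outside the range of
Theorem~\ref{thm:lower}. The theorem shows that no worst-case error analysis can
guarantee a product count comparable to that of a large basis as $k/R$ grows.

Several questions remain. The errors in our proof are chosen adversarially, and
we have not shown that ordinary floating-point errors have the same effect. The
model excludes preconditioning, new random vectors at every call, and deflation
far above the bottom of the current spectrum. Finally, the bound in
Remark~\ref{rmk:general} counts rounds of products. For a method that expands an
unstructured $m$-dimensional subspace one vector at a time, it leaves a factor
of about $m$ undetermined in the number of individual products.

\end{document}
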